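# On Making Stochastic Classifiers Deterministic with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic classifier can be made deterministic by replacing its coin flips with a hash function. Cotter, Gupta and Narasimhan showed that, with probability $1-\delta$, this moves each of $m$ rate metrics by at most $\sigma\sqrt{m/\delta}$, up to discretization, where $\sigma^2$ is a variance bound that does not depend on the labels. We show that a method that knows the instance distribution, but no labels, can reduce the factor $\sqrt{m/\delta}$ to

$$(1+o(1))\sqrt{\sqrt m+2\ln(1/\delta)}.$$

This is optimal, including both constants. If the classifier must keep exactly the original hashed form, the optimal factor has $\sqrt{2m}$ in place of $\sqrt m$. For fixed $m$ and $\delta$, the latter guarantee needs only $\tilde O(1/\sigma)$ unlabeled examples per metric, whereas with $o(1/\sigma)$ examples the original factor is essentially unavoidable.

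## 1 Introduction

Training under fairness or other rate constraints often returns a stochastic classifier. Deploying one is awkward: the same person may receive different answers on two occasions, and a rejected applicant can simply try again. One would rather deploy a deterministic classifier with nearly the same rates.

Cotter et al. [1] obtain one by clustering the instances and using a pairwise independent hash to choose a threshold for each cluster. Their main theorem bounds the change in each of $m$ metrics by $\sqrt{m/\delta}$ times a parameter $\sigma$. We ask for the smallest factor that can multiply this same parameter, with no further assumption on the problem. Table 1 gives the answer.

Table 1: Optimal worst-case factors for $\delta<1/2$. The first row is tight up to $\sqrt{1-2\delta}$. The others are tight up to $1+o(1)$ as the listed factor grows.

| Information used | Output allowed | Factor |
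|---|---|---|
| No data, or $o(1/\sigma)$ examples | Any classifier | $\sqrt{m/\delta}$ (upper bound from [1]) |
| Instance distribution | The hashed form of [1] | $\sqrt{\sqrt{2m}+2\ln(1/\delta)}$ |
| Instance distribution | Any classifier | $\sqrt{\sqrt m+2\ln(1/\delta)}$ |
| Instance and label distributions | Any classifier | $m^{1/4}$ |

The standard way to sharpen [1] is to use a hash with more independence and apply a Bernstein-type inequality [6]. This gives error $O(\sigma\sqrt{\log(m/\delta)}+p\log(m/\delta))$, where $p$ is the largest cluster mass. Blanc [5] uses limited independence in this way for a single error rate. However, $p$ can be arbitrarily large compared with $\sigma$, and Theorem 2 shows that no better data-independent hash resolves this. For problems where $p$ is small, Theorem 5 also improves the Bernstein bound.

The closest construction to ours is that of Larsen et al. [3], who combine a limited-independence hash with a table of exceptions. We borrow this design. Their table stores majority labels, and their guarantee concerns error rates under a common label distribution. Noarov and Roth [4] likewise use labels to handle heavy instances, in the setting of multicalibration. Wu et al. [2] add individual fairness to hashing, while retaining a variance-based analysis. Our proofs also draw on rounding with alteration [10], an inequality of Delyon [8], and the expansion of products in symmetric polynomials [6, 9].

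## 2 Stochastic Classifiers

We work in the setting of [1]. A stochastic classifier $f:\mathcal X\to[0,1]$ predicts 1 on $x$ with probability $f(x)$. Instances are drawn from $\mathcal D_x$. Metric $i\in[m]$ consists of a loss $\ell_i:\{0,1\}^2\to\{0,1\}$, a subset $\mathcal X_i$ of positive probability, and its own conditional label distribution. Its value $E_f(\ell_i)$ is the expected loss of $f$ under $\mathcal D_i:=\mathcal D_x|_{\mathcal X_i}$. Replacing $f$ with a deterministic $\hat f$ changes this value by

$$\Delta_i(\hat f):=E_{\hat f}(\ell_i)-E_f(\ell_i)=\mathbb E_{\mathcal D_i}\big[d_i(x)(\hat f(x)-f(x))\big],$$

where $d_i(x):=\mathbb E[\ell_i(1,y)-\ell_i(0,y)\mid x]\in[-1,1]$.

Fix a clustering $\pi:\mathcal X\to\mathcal C$ with $\mathcal C$ finite, and let $P_i(c):=\Pr_{\mathcal D_i}\{\pi(x)=c\}$. Each $h:\mathcal C\to[k]$ defines a hashed classifier

$$\hat f_h(x):=\mathbf 1\Big\{f(x)\ge\frac{2h(\pi(x))-1}{2k}\Big\}.$$

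Define

$$\sigma_{i,k}^2:=\sum_{c\in\mathcal C}P_i(c)\,\mathbb E_{\mathcal D_i}\Big[\mathbf 1\{\pi(x)=c\}\Big(\frac1{2k}+f(x)(1-f(x))\Big)\Big],\tag{1}$$

and let $\sigma_i:=\lim_{k\to\infty}\sigma_{i,k}$. Theorem 3 of [1] states that, for a pairwise independent $h$, with probability $1-\delta$,

$$|\Delta_i(\hat f_h)|<\frac1{2k}+\sigma_{i,k}\sqrt{m/\delta}\qquad\text{for all }i\in[m].\tag{2}$$

We call a method for choosing $\hat f$ *label-free* if it may use randomness and every part of the problem except the label distributions.

### 2.1 Lower Bounds

We first ask what is impossible. Let $\Phi$ be the standard normal distribution function. All proofs are in Appendix A.

**Theorem 1.** *Let $m\ge1$, $\delta\in(0,1/2)$ and $0<q<\Phi^{-1}(1-\delta)$. Consider either of the following cases:*

*(a) all deterministic classifiers are allowed, and $R=\sqrt{m-1}$;*

*(b) only functions of $(\pi(x),f(x))$ are allowed, and $R=\sqrt{2m}-\sqrt2$.*

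*There is a problem with finite $\mathcal X$ such that, for every label-free method, some choice of labels gives*

$$\Pr\Big\{\max_i|\Delta_i(\hat f)|/\sigma_i>\sqrt{R+q^2}\Big\}>\delta.$$

*For $m\ge2$, there is also a problem with fixed labels on which every allowed classifier has $\max_i|\Delta_i(\hat f)|/\sigma_i\ge\sqrt R$.*

These bounds are far below (2). The next result shows that approaching them requires looking at data.

**Theorem 2.** *Let $\delta\in(0,1/2)$ and $0<K<\sqrt{(1-2\delta)m/\delta}$. There are a finite $\mathcal X$ with singleton clusters, a classifier $f$, $m$ metrics and an $\eta>0$ such that the following holds for all small enough $\sigma>0$. If a method accesses $\mathcal D_x$ only through at most $\eta/\sigma$ independent examples from each $\mathcal D_i$, then for some $\mathcal D_x$ with $\sigma_1=\dots=\sigma_m=\sigma$,*

$$\Pr\big\{\max_i|\Delta_i(\hat f)|>K\sigma\big\}>\delta.$$

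### 2.2 Hashing

Our main result matches both cases of Theorem 1. From now on, $k\ge2$ is a power of two, and all constants hidden in $O(\cdot)$ are absolute.

**Theorem 3.** *Let $\delta\in(0,1)$, and take either*

*(a) $\rho=\sqrt m$, if every $\mathcal X_i$ is a union of clusters; or*

*(b) $\rho=\sqrt{2m}$, for an arbitrary clustering.*

*Put $T:=\sqrt{\rho+2\ln(1/\delta)}$. There is a label-free method for drawing $h:\mathcal C\to[k]$ such that, for any label distributions, with probability at least $1-\delta$,*

$$|\Delta_i(\hat f_h)|\le\frac1{2k}+\sigma_{i,k}\big(T+O(T^{5/6})\big)\qquad\text{for all }i\in[m].$$

*The function $h$ agrees with a member of an $O(\log(em/\delta))$-wise independent hash family on all but $O(\sqrt m\log(em))$ clusters.*

Case (a) can always be arranged by splitting each cluster according to membership in $\mathcal X_1,\dots,\mathcal X_m$. By (1), splitting does not increase $\sigma_{i,k}$. Thus the bound of case (a) is achievable for every problem of the form above. The price is a possibly much larger set of clusters, and a classifier that tests subset membership when it predicts. Case (b) avoids both.

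To see where the fourth root comes from, forbid every hash value that by itself could move some metric $i$ by more than $T\sigma_{i,k}$. A random hash takes at most $m/T^2$ forbidden values in expectation. Resetting those clusters to thresholding introduces a bias of order $\sigma_{i,k}\sqrt m/T$, and the two errors balance at $T=m^{1/4}$.

The actual method needs three refinements to reach the exact constants and the additive dependence on $\ln(1/\delta)$. It uses a separate cutoff for each metric, allows each metric at most one large contribution, and redraws the hash until some label-free checks pass. The expected number of draws is at most two.

### 2.3 Unlabeled Samples

Exact knowledge of $\mathcal D_x$ is unnecessary.

**Theorem 4.** *Let $T$ be as in Theorem 3(b), and suppose we are given numbers $\bar\sigma_i\ge\sigma_{i,k}$. The guarantee of Theorem 3(b), with $\bar\sigma_i$ in place of $\sigma_{i,k}$, can be achieved using only*

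$$\big\lceil192\,T^{8/3}\,\bar\sigma_i^{-1}\ln(4m|\mathcal C|k/\delta)\big\rceil$$

*independent unlabeled examples from each $\mathcal D_i$.*

By Theorem 2, the dependence on $1/\bar\sigma_i$ is optimal up to the logarithm.

### 2.4 Light Clusters

When every cluster has small mass, redrawing alone removes $\delta$ from the second term of the Bernstein bound.

**Theorem 5.** *There is a label-free method for drawing $h$ such that, for any label distributions, with probability at least $1-\delta$, for all $i\in[m]$,*

$$|\Delta_i(\hat f_h)|\le\frac1{2k}+O\Big(\sigma_{i,k}\sqrt{\ln(em/\delta)}\Big)+\lceil\log_2(4m)\rceil\max_cP_i(c).$$

## 3 Conclusions

The factor in (2) is essentially the right one for methods that ignore the data. Unlabeled data reduce it to a fourth root in $m$ with a Gaussian dependence on $\delta$, and even labels cannot remove the fourth root. These are worst-case statements, and particular problems may admit smaller errors. We have not optimized the lower-order term in Theorem 3, so (2) can be numerically better when $m/\delta$ is moderate. The true size of that term remains open.

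# Appendix

## A Proofs

### A.1 Lower Bounds

*Proof of Theorem 1.* We choose odds $o_1,\dots,o_{m-1}>0$ and put $u_l:=o_l/(1+o_l)$. Each metric $i$ receives a *pattern* $p_i\in\{0,1\}^{J_i}$, with $J_i\subseteq[m-1]$, so that every $z\in\{0,1\}^{m-1}$ matches some pattern. Let

$$\chi_i:=\sum_{l\in J_i}\frac{(p_{il}-u_l)^2}{u_l(1-u_l)}.$$

The summand equals $o_l$ if $p_{il}=0$, and $1/o_l$ if $p_{il}=1$. In both cases, pattern $m$ is "$z=0$".

In case (a), take $o_l=1/\sqrt{m-1}$, and let pattern $i<m$ be "$z_i=1$". Then every $\chi_i$ equals $\sqrt{m-1}$.

In case (b), take $o_l=\sqrt{2(m-l+1)}-\sqrt{2(m-l)}$, and let pattern $i<m$ be "the first 1 is in position $i$". Then

$$\sum_{l<i}o_l=\sqrt{2m}-\sqrt{2(m-i+1)},\qquad \frac1{o_i}=\sqrt{2(m-i+1)}-\frac{o_i}2.$$

Hence $\chi_i=\sqrt{2m}-o_i/2$ for $i<m$, where $o_i<1$, and $\chi_m=\sqrt{2m}-\sqrt2$. So $\chi_i\ge R$ in both cases.

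For each $l\in J_i$, the set $\mathcal X_i$ contains a point $x_{il}$ in cluster $l$, with $f(x_{il})=u_l$ and weight $|p_{il}-u_l|/(u_l(1-u_l))$. It also contains $n$ extra points, each in its own cluster, with $f=1/2$ and weight $2q/\sqrt n$. Let $\mathcal D_i$ be proportional to these weights, and let $w_i$ be their total. Then $w_i^2\sigma_i^2=\chi_i+q^2$.

These distributions are restrictions of a single $\mathcal D_x$. In case (b), keep the $\mathcal X_i$ disjoint and average the $\mathcal D_i$. In case (a), the points $x_{il}$ within any one $\mathcal X_i$ have equal weights. Rescale each $\mathcal X_i$ to make those weights 1, identify $x_{ll}$ with $x_{ml}$, and normalize. In either case, an allowed classifier makes a single prediction $z_l$ on cluster $l$.

Use the 0-1 loss, so that $d_i=1-2y$. For metric $i$, label $x_{il}$ with $1-p_{il}$, and label the extra points independently and uniformly at random. Condition on the output of a label-free method, and choose a pattern $i$ that it matches. Then

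$$w_i\Delta_i=\chi_i+qG_n,$$

where $G_n$ is $n^{-1/2}$ times a sum of $n$ independent uniform signs. If $G_n>q$, then $\Delta_i/\sigma_i>\sqrt{\chi_i+q^2}$. For large $n$, the central limit theorem gives $\Pr\{G_n>q\}>\delta$. By averaging, some fixed labeling has failure probability greater than $\delta$.

For the last assertion, omit the extra points. The matched pattern then gives $\Delta_i/\sigma_i=\sqrt{\chi_i}$. ∎

*Proof of Theorem 2.* Choose $\delta'\in(\delta,1/2)$ and $o>0$ with $K^2<1/o<(1-2\delta')m/\delta'$. Put $u:=o/(1+o)$ and $v:=u(1-u)$. Since $(1-u)^{-m}\ge1+mo$, we have $1-(1-u)^m>\delta'/(1-\delta')$. Choose $n$ so large that $u':=u-K\sqrt{v/n}$ is positive and

$$(1-\delta')\big(1-(1-u')^m\big)>\delta'.\tag{3}$$

Let the $\mathcal X_i$ be disjoint. Each contains $n$ points with $f=u$ and label 1, and an *anchor* with $f=0$ and label 0. The loss is $\ell_i(\hat y,y)=\hat yy$, so predictions on anchors are irrelevant.

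We consider two kinds of distribution. In the *spread* distribution, each $\mathcal D_i$ gives mass $\sigma/\sqrt{nv}$ to all its $n$ points. In a *spiked* distribution, each $\mathcal D_i$ gives mass $\sigma/\sqrt v$ to one of them. The remaining mass goes to the anchor, and in all cases $\sigma_i=\sigma$.

Under any of these distributions, all examples are anchors with probability at least $1-m\eta\sqrt{n/v}$. Choose $\eta$ so that this is at least $\delta/\delta'$. Let $\mu$ be the law of the method's output when it sees only anchors. If the method always failed with probability at most $\delta$, then a classifier drawn from $\mu$ would fail with probability at most $\delta'$ on each of our distributions.

Success on the spread distribution requires predicting 1 on at least a $u'$ fraction of the $n$ points of every $\mathcal X_i$. Now choose the $m$ spikes independently and uniformly. By (3), a classifier drawn from $\mu$ predicts 1 on some spike with probability greater than $\delta'$. That metric then moves by $\sigma(1-u)/\sqrt v=\sigma/\sqrt o>K\sigma$, a contradiction. ∎

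### A.2 Tail Bounds

We begin with two known facts.

**Lemma 1.** *Let $S$ be a sum of $s$-wise independent variables with values in $[0,b]$, let $\mathbb ES\le\mu$, and let $x>0$.*

*(i) [6] $\Pr\{S\ge x+(s-1)b\}\le(\mu/x)^s$.*

*(ii) [7, Lemma 2.3] If $b=1$ and $s\ge4$ is even, then $\Pr\{|S-\mathbb ES|\ge x\}\le8\big((s\mu+s^2)/x^2\big)^{s/2}$.*

To verify this form of (i), sum the products of the variables over ordered $s$-tuples of distinct indices. This sum has mean at most $\mu^s$, and is at least $x^s$ on the stated event.

The next lemma gives the exact Gaussian exponent under limited independence, with no bound on the individual terms.

**Lemma 2.** *Let $L\ge1$, $v>0$ and $r=\lceil72L\rceil$. Let $(V_c)$ be a finite, $2r$-wise independent family with $\sum_c\mathbb EV_c^2\le v$. Then*

$$\Pr\Big\{\Big|\sum_c(V_c-\mathbb EV_c)\Big|\ge\sqrt{2Lv}\ \text{ and }\ \sum_cV_c^2\le v\Big\}\le8(r+1)e^{-L}.$$

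*Proof.* We bound the upper tail by $4(r+1)e^{-L}$. The lower tail follows by changing signs. Put $x_c:=V_c\sqrt{2L/v}$, so that $\sum\mathbb Ex_c^2\le2L$. Let $\mathcal E$ be the event that $\sum(x_c-\mathbb Ex_c)\ge2L$ and $\sum x_c^2\le2L$.

Define

$$\psi(x):=\sqrt{1+x+x^2/3}=\sqrt{(x+3/2)^2/3+1/4}.$$

This function is at least $1/2$ and is $(1/\sqrt3)$-Lipschitz. It satisfies Delyon's inequality $\psi(x)^2\ge e^{x-x^2/6}$ [8]. Indeed, the difference of the logarithms vanishes at 0 and has derivative $x^3/(9\psi(x)^2)$.

Let $\psi_c:=\psi(x_c)$ and $y_c:=\psi_c/\mathbb E\psi_c-1>-1$, and write

$$F(\zeta):=\prod_c(1+\zeta y_c)=\sum_je_j\zeta^j,\qquad M^2:=\prod_c(1+\mathbb Ey_c^2).$$

Since $\mathbb Ey_c^2\le4\operatorname{Var}\psi_c\le\frac43\mathbb Ex_c^2$, we have $1\le M\le e^{4L/3}$. Also $(\psi_c-\mathbb E\psi_c)^2\le\frac23(x_c^2+\mathbb Ex_c^2)$. Using $\psi\ge1/2$, it follows that on $\mathcal E$,

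$$\sum_cy_c^2\le11L,\qquad\sum_c\frac{y_c^2}{1+y_c}\le11L.\tag{4}$$

Moreover, on $\mathcal E$,

$$\frac{F(1)^2}{M^2}=\prod_c\frac{\psi_c^2}{\mathbb E\psi_c^2}\ge\exp\sum_c\Big(x_c-\frac{x_c^2}6-\mathbb Ex_c-\frac{\mathbb Ex_c^2}3\Big)\ge e^L.$$

Fix an outcome in $\mathcal E$, and put $A:=Me^{L/2}\in(1,e^{2L}]$. As $F(0)=1$, there is a $\theta\in(0,1]$ with $F(\theta)=A$. We have $w-w^2/(1+w)\le\ln(1+w)\le w$ for $w>-1$, and $(\theta y_c)^2/(1+\theta y_c)\le y_c^2/(1+y_c)$. With (4), these give $0\le\theta\sum y_c\le13L$.

Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ for complex $w$, we get $|F(\theta\zeta)|\le e^{26L+22L}$ on the circle $|\zeta|=2$. Cauchy's estimate then yields

$$\sum_{j>r}\theta^j|e_j|\le2^{-r}e^{48L}\le\frac12.$$

Therefore $\sum_{j\le r}|e_j|\ge A/2$, and so $\sum_{j\le r}e_j^2\ge M^2e^L/(4(r+1))$ on $\mathcal E$.

On the other hand, the $y_c$ are centered and $2r$-wise independent, so

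$$\mathbb E\sum_{j\le r}e_j^2=\sum_{|J|\le r}\prod_{c\in J}\mathbb Ey_c^2\le M^2.$$

Markov's inequality finishes the proof. ∎

### A.3 Hashing

Note that $T>1$, $\rho\le T^2$ and $m\le T^4$. We fix

$$a:=T^{-1/2},\quad b:=T^{2/3},\quad\Lambda:=\ln(em/\delta),\quad L:=\Lambda+\ln\Lambda+12,\quad r:=\lceil72L\rceil.$$

Then $L\le13\Lambda=O(T^2)$ and $e^{-L}=e^{-13}\delta/(m\Lambda)$. Consequently,

$$8(r+2)e^{-L}\le\frac\delta{4m},\qquad\rho+2L=T^2+O(\log(2T)).\tag{5}$$

Let $\mathcal H$ be a $2r$-wise independent family of functions $\mathcal C\to[k]$. For example, take polynomials of degree less than $2r$ over a binary field with at least $\max\{|\mathcal C|,k\}$ elements, and keep $\log_2k$ bits of the value.

Let $\Omega:=\mathcal C\times[k]$, and let $\nu$ give each element mass $1/k$. All integrals over $\Omega$ are with respect to $\nu$. A *table* is a function $Z:\Omega\to[0,\infty)$. It is *V-shaped* if every $Z(c,\cdot)$ is nonincreasing on $\{1,\dots,k/2\}$ and nondecreasing on $\{k/2,\dots,k\}$. Tables $Z_1,\dots,Z_m$ are *proportional* if there are $\tau_i>0$ such that $\tau_iZ_i(\omega)=\tau_lZ_l(\omega)$ whenever both sides are nonzero.

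As in [1], put $\hat f_j(x):=\mathbf 1\{f(x)\ge(2j-1)/2k\}$ and $g:=\frac1k\sum_{j=1}^k\hat f_j$. Define

$$X_i^*(c,j):=\mathbb E_{\mathcal D_i}\big[\mathbf 1\{\pi=c\}\,d_i\,(\hat f_j-g)\big],\qquad Z_i^*(c,j):=\mathbb E_{\mathcal D_i}\big[\mathbf 1\{\pi=c\}\,|\hat f_j-g|\big].$$

The tables $Z_i^*$ do not depend on the labels.

**Lemma 3.** *For every $h$, we have $|\Delta_i(\hat f_h)-\sum_cX_i^*(c,h(c))|\le1/2k$. Furthermore,*

$$\sum_jX_i^*(c,j)=0,\qquad|X_i^*(c,j)|\le Z_i^*(c,j)\le P_i(c),\qquad\int(Z_i^*)^2\le\sigma_{i,k}^2.$$

*The $Z_i^*$ are V-shaped. They are proportional if every $\mathcal X_i$ is a union of clusters.*

*Proof.* The first claim follows from $|g-f|\le1/2k$, and the next two from the definitions. By Cauchy–Schwarz,

$$\frac1k\sum_jZ_i^*(c,j)^2\le P_i(c)\,\mathbb E_{\mathcal D_i}[\mathbf 1\{\pi=c\}\,g(1-g)].$$

The integral bound follows because $g(1-g)\le f(1-f)+1/2k$.

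For fixed $x$, the quantity $|\hat f_j-g|$ equals $1-g$ for $j\le kg$, and equals $g$ otherwise. If $g\ge1/2$, it is nondecreasing in $j$ and constant for $j\le k/2$. If $g<1/2$, it is nonincreasing and constant for $j\ge k/2$. Averaging over $x$ gives the V shape. For proportionality, take $\tau_i=\mathcal D_x(\mathcal X_i)$. ∎

In the next two lemmas, $Z_1,\dots,Z_m$ are V-shaped tables with $\int Z_i^2\le1$, assumed proportional in case (a). Put

$$\alpha_i:=\int_{\{Z_i>b\}}Z_i^2.$$

We first choose the set $B$ of forbidden hash values.

**Lemma 4.** *There are a set $B\subseteq\bigcup_i\{Z_i>b\}$ with $\nu(B)\le\rho(1+\ln m)$, subsets $B_i\subseteq B$, and numbers $t_i\ge0$ such that, for every $i$:*

*(i) if $\omega\notin B$ and $Z_i(\omega)>b$, then $Z_i(\omega)^2\le\alpha_it_i$;*

*(ii) $t_i+\nu(B_i)\le\rho$;*

*(iii) $\int_{B\setminus B_i}Z_i\le2T^{5/6}$.*

*Proof.* We begin with case (b). Let $W:=\max_iZ_i^2\mathbf 1\{Z_i>b\}/\alpha_i$, with $0/0=0$. Then $\int W\le m$. Choose $t\ge0$ to minimize $t+\nu\{W>t\}$, and call the minimum $R$. It is attained at 0 or at a value of $W$. We have

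$$m\ge\int_0^\infty\nu\{W>x\}\,dx\ge\int_0^R(R-x)\,dx=\frac{R^2}2.$$

So $R\le\sqrt{2m}$, and we may take $t_i=t$ and $B_i=B=\{W>t\}$.

In case (a), define

$$n_i:=|\{l:\tau_l\le\tau_i/T\}|,\qquad t_i:=\frac{m-n_i}{\sqrt m},\qquad A_i:=\{Z_i>b,\ Z_i^2>\alpha_it_i\},$$

and let $B:=\bigcup_iA_i$. Then (i) holds, and $\nu(A_i)\le1/t_i$ by Markov's inequality. If the $\tau_i$ are sorted in increasing order, then $n_i\le i-1$. Hence $\nu(B)\le\sqrt m(1+\ln m)$.

Fix $i$, and define

$$J:=\{l:T^{-5/2}\tau_i<\tau_l\le T^{-3/2}\tau_i\},\qquad n:=|\{l:\tau_l\le T^{-5/2}\tau_i\}|,\qquad B_i:=\bigcup_{l\in J}A_l.$$

Every $l\in J$ has $n_l\le n$, and $n+|J|\le n_i<m$. Therefore

$$\nu(B_i)\le\frac{|J|\sqrt m}{m-n}\le\frac{n+|J|}{\sqrt m}\le\frac{n_i}{\sqrt m},$$

where the middle inequality is equivalent to $n(m-n-|J|)\ge0$. This proves (ii).

A point of $B\setminus B_i$ with $Z_i>0$ lies in some $A_l$ with $l\notin J$, and there $Z_i=Z_l\tau_l/\tau_i$. If $\tau_l>T^{-3/2}\tau_i$, then $Z_i>bT^{-3/2}=T^{-5/6}$. All such points together contribute at most $T^{5/6}\int Z_i^2\le T^{5/6}$ to (iii). The remaining indices $l$ have $\tau_l\le T^{-5/2}\tau_i$, and contribute at most

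$$T^{-5/2}\sum_l\int_{A_l}Z_l\le T^{-5/2}\,\frac mb\le T^{5/6}.\qquad∎$$

**The method.** Let $S_i:=\{Z_i\le a\}\setminus B$. For $\omega=(c,j)$, define

$$Y_i(\omega):=\begin{cases}Z_i(c,k/2)&\text{if }\omega\in B,\\ Z_i(\omega)\,\mathbf 1\{a<Z_i(\omega)\le b\}&\text{otherwise.}\end{cases}$$

Draw $h_0\sim\mathrm{Unif}(\mathcal H)$, and write $\omega_c:=(c,h_0(c))$. Define

$$\Pi_1:=\{c:\omega_c\in B\},\qquad N_i:=\{c:Z_i(\omega_c)>b\},\qquad\Pi_2:=\bigcup_{i:|N_i|\ge2}N_i.$$

Redraw $h_0$ until the following checks pass:

1. $\sum_c(Z_i^2\mathbf 1_{S_i})(\omega_c)\le\int_{S_i}Z_i^2+40T^{-1/3}$ for all $i$.
2. $\sum_cY_i(\omega_c)\le40b$ for all $i$.
3. $|\Pi_1|\le5\nu(B)$ and $|\Pi_2|\le5m/b^4$.

Return $h$, where $h(c)=k/2$ on $\Pi:=\Pi_1\cup\Pi_2$ and $h(c)=h_0(c)$ elsewhere. Since $m\le b^6$, we have $m/b^4\le m^{1/3}\le b^2$. In particular, $|\Pi|=O(\sqrt m\log(em))$. Given the tables, each draw takes polynomially many arithmetic operations.

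The analysis below allows the tables to omit very small entries, which is needed for Theorem 4.

**Lemma 5.** *Each draw passes the checks with probability at least $1/2$. Suppose that $X_1,\dots,X_m:\Omega\to\mathbb R$ satisfy:*

- *$\sum_jX_i(c,j)=0$ for every $c$;*
- *$|X_i|\le Z_i$ where $Z_i>0$, and $|X_i|\le T^{-2}$ where $Z_i=0$;*
- *$\int\max\{Z_i,|X_i|\}^2\le1$.*

*Then, with probability at least $1-\delta/2$, the returned $h$ satisfies $|\sum_cX_i(c,h(c))|\le T+O(T^{5/6})$ for all $i$.*

*Proof.* **Passing the checks.** The summands in check 1, multiplied by $T$, lie in $[0,1]$ and have total mean at most $T$. By Lemma 1(ii), with $s=24$ and $x=40T^{2/3}$, each $i$ fails this check with probability at most $8(3/8)^{12}T^{-4}$.

For check 2, the V shape gives $Z_i(c,k/2)=\min_jZ_i(c,j)$, so

$$\sum_cZ_i(c,k/2)^2\le1.\tag{6}$$

In particular, $Y_i\le b$. The V shape also shows that $\{j:Z_i(c,j)>b\}$ is the union of an initial and a final segment of $[k]$, each with at most $k/b^2$ elements. The same is then true of the union over $i$. Thus $\eta_c:=\nu(B\cap(\{c\}\times[k]))\le2/b^2$. By Cauchy–Schwarz and (6),

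$$\int Y_i\le\frac1a+\Big(\sum_c\eta_c^2\Big)^{1/2}\le T^{1/2}+\frac{\sqrt{2\nu(B)}}b\le6T^{1/2},$$

where we used $\nu(B)\le T^2(1+4\ln T)\le12T^{7/3}$. By Lemma 1(i), with $s=24$ and $x=17b$, each $i$ fails check 2 with probability at most $(6/17)^{24}T^{-4}$.

Finally, $\mathbb E|\Pi_1|=\nu(B)$, and pairwise independence gives

$$\mathbb E|\Pi_2|\le\sum_i\mathbb E\big[|N_i|(|N_i|-1)\big]\le m/b^4.$$

Check 3 therefore fails with probability at most $2/5$. Since $m\le T^4$, the total failure probability is less than $1/2$.

**Fluctuation of the small terms.** Fix $i$, and define

$$V_c:=(X_i\mathbf 1_{S_i})(\omega_c),\qquad\beta_i:=\int_{B_i\cap\{Z_i\le a\}}X_i^2,\qquad\gamma_i:=\int_{S_i}\max\{Z_i,|X_i|\}^2.$$

The regions defining $\alpha_i$, $\beta_i$ and $\gamma_i$ are disjoint, so $\alpha_i+\beta_i+\gamma_i\le1$. Expectations of $V_c$ always refer to an unconditioned draw from $\mathcal H$.

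The terms $V_c^2\mathbf 1\{Z_i(\omega_c)=0\}$ lie in $[0,T^{-4}]$ and have total mean at most 1. Multiply them by $T^4$, and apply Lemma 1(ii) with $s=2\lceil L\rceil$ and $x^2=e(sT^4+s^2)$. Except with probability $8e^{-L}$, their sum exceeds its mean by at most $xT^{-4}=O(1/T)$. When this holds and check 1 passes,

$$\sum_cV_c^2\le\gamma_i+\varepsilon,\qquad\text{where }\varepsilon:=40T^{-1/3}+xT^{-4}=O(T^{-1/3}).\tag{7}$$

By Lemma 2, outside a further event of probability $8(r+1)e^{-L}$, (7) implies

$$\Big|\sum_c(V_c-\mathbb EV_c)\Big|\le\sqrt{2L(\gamma_i+\varepsilon)}.\tag{8}$$

By (5), the exceptional events for all $i$ have total probability at most $\delta/4$. Conditioning on the checks at most doubles this. We may therefore assume that the accepted draw satisfies (7) and (8) for every $i$.

**Mean of the small terms.** Since $\int X_i=0$, we have $\sum_c\mathbb EV_c=-\int_{\Omega\setminus S_i}X_i$. The set $\Omega\setminus S_i$ is covered by $B_i\cap\{Z_i\le a\}$, $\{Z_i>a\}$ and $B\setminus B_i$. Cauchy–Schwarz and Lemma 4(iii) give

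$$\Big|\sum_c\mathbb EV_c\Big|\le\sqrt{\beta_i\nu(B_i)}+\frac1a+2T^{5/6}+T^{-2}\nu(B)=\sqrt{\beta_i\nu(B_i)}+O(T^{5/6}).\tag{9}$$

**The remaining terms.** We bound $|X_i(c,h(c))-V_c|$ in four cases.

- If $c\in\Pi_1$, then $V_c=0$, and the difference is at most $Y_i(\omega_c)+T^{-2}$.
- If $c\in\Pi_2\setminus\Pi_1$, it is at most $Z_i(c,k/2)+T^{-2}+|V_c|$.
- If $c\notin\Pi$ and $Z_i(\omega_c)\le b$, it is at most $Y_i(\omega_c)$.
- If $c\notin\Pi$ and $Z_i(\omega_c)>b$, it is at most $\sqrt{\alpha_it_i}$ by Lemma 4(i). By the definition of $\Pi_2$, there is at most one such $c$.

Sum these bounds, applying Cauchy–Schwarz with (6) and (7) in the second case. Checks 2 and 3 give

$$\sum_c|X_i(c,h(c))-V_c|\le\sqrt{\alpha_it_i}+40b+\frac{|\Pi|}{T^2}+\sqrt{|\Pi_2|}\,\big(1+\sqrt{1+\varepsilon}\big)=\sqrt{\alpha_it_i}+O(b).\tag{10}$$

**Combining the bounds.** By (8), (9) and (10), the quantity $|\sum_cX_i(c,h(c))|$ is at most $O(T^{5/6})$ plus

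$$\sqrt{\alpha_it_i}+\sqrt{\beta_i\nu(B_i)}+\sqrt{2L(\gamma_i+\varepsilon)}\le\sqrt{(1+\varepsilon)\big(t_i+\nu(B_i)+2L\big)}.$$

By Lemma 4(ii) and (5), the right side is at most $T+O(T^{2/3})$. ∎

*Proof of Theorem 3.* Run the method with $Z_i=Z_i^*/\sigma_{i,k}$. By Lemma 3, the functions $X_i=X_i^*/\sigma_{i,k}$ satisfy the hypotheses of Lemma 5. Multiplying its conclusion by $\sigma_{i,k}$ and adding $1/2k$ gives the result. ∎

### A.4 Sanity Check

We compare Theorems 1 and 3 for $\delta<1/2$. The standard normal tail estimate gives

$$\Phi^{-1}(1-\delta)^2\ge2\ln(1/\delta)-O(\log(2T)).$$

In both cases of Theorem 1, $R\ge\rho-\sqrt2$. Let $q$ approach its upper limit, and let $k\to\infty$, so that $\sigma_{i,k}\to\sigma_i$. The best factor for label-free methods then lies between

$$T-O\big(\log(2T)/T\big)\qquad\text{and}\qquad T+O(T^{5/6}).$$

The ratio tends to 1 as $m/\delta\to\infty$, whatever the relative sizes of $m$ and $1/\delta$. For the last row of Table 1, apply Theorem 3(a) with $\delta=1/2$, use the labels to select a successful outcome, and compare with the last assertion of Theorem 1.

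### A.5 Unlabeled Samples

*Proof of Theorem 4.* Let $\hat Z_i$ be the table $Z_i^*$ computed from the empirical distribution. It is V-shaped by the proof of Lemma 3. Put $\kappa:=T^{-1/3}/4$ and $\lambda_i:=\bar\sigma_iT^{-2}/4$.

Each entry of $\hat Z_i$ is an average of independent $[0,1]$-valued variables with mean $Z_i^*$. With $N$ examples, Bernstein's inequality shows that

$$|\hat Z_i-Z_i^*|\le\kappa\max\{Z_i^*,\lambda_i\}\tag{11}$$

fails at a given entry with probability at most $2\exp(-N\kappa^2\lambda_i/3)$. For the stated sample sizes, (11) therefore holds at all entries of all tables with probability at least $1-\delta/2$.

Define $\tilde Z_i:=\hat Z_i\mathbf 1\{\hat Z_i\ge2\lambda_i\}/(1-\kappa)$. This is a nondecreasing function of $\hat Z_i$, so it is V-shaped. Let $\kappa':=(1+\kappa)/(1-\kappa)$, and assume (11).

Where $\tilde Z_i>0$, we have $Z_i^*\ge\lambda_i$, and hence $Z_i^*\le\tilde Z_i\le\kappa'Z_i^*$. Where $\tilde Z_i=0$, we have $Z_i^*\le4\lambda_i=\bar\sigma_iT^{-2}$. It follows that

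$$Z_i:=\frac{\tilde Z_i}{\kappa'\bar\sigma_i},\qquad X_i:=\frac{X_i^*}{\kappa'\bar\sigma_i}$$

satisfy the hypotheses of Lemma 5 in case (b).

Run the method on these tables. If some $\int Z_i^2>1$, which can happen only when (11) fails, return an arbitrary member of $\mathcal H$ instead. The total failure probability is at most $\delta$. The factor $\kappa'=1+O(T^{-1/3})$ is absorbed into the $O(T^{5/6})$ term. ∎

### A.6 Light Clusters

*Proof of Theorem 5.* Take $Z_i$ and $X_i$ as in the proof of Theorem 3. Put $b_i:=\max_cP_i(c)/\sigma_{i,k}$, so that $Z_i\le b_i$. Let $s:=\lceil\log_2(4m)\rceil\le2L$ and $S_i':=\{Z_i\le L^{-1/2}\}$.

Redraw $h\in\mathcal H$, writing $\omega_c=(c,h(c))$, until for every $i$,

$$\sum_{c:\,\omega_c\in S_i'}Z_i(\omega_c)^2\le4,\qquad\sum_{c:\,\omega_c\notin S_i'}Z_i(\omega_c)\le2\sqrt L+sb_i.$$

The two sums have means at most $1$ and $\sqrt L$, and terms at most $1/L$ and $b_i$, respectively. By Lemma 1(i), each condition fails with probability at most $2^{-s}$. A draw is therefore accepted with probability at least $1/2$.

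Let $V_c:=(X_i\mathbf 1_{S_i'})(\omega_c)$. Since $\int X_i=0$, we have $|\sum_c\mathbb EV_c|\le\sqrt L$. Apply Lemma 2 with $v=4$, together with (5). With probability at least $1-\delta$, the accepted draw satisfies $|\sum_c(V_c-\mathbb EV_c)|\le\sqrt{8L}$ for every $i$. In that case,

$$\Big|\sum_cX_i(\omega_c)\Big|\le6\sqrt L+sb_i.$$

Lemma 3 and $L\le13\ln(em/\delta)$ complete the proof. ∎
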